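# Competing Against a Rationalizable Opponent Is 2EXP-Complete, Even in Finite-Horizon Stochastic Games of Perfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The known NEXP$^{\text{NP}}$ bounds for competition in finite-horizon partially observable stochastic games (POSGs) concern an opponent who may do anything, or who only avoids losses of its own. We ask whether an agent can guarantee positive expected reward when the rationality of both agents is commonly believed at the start of play. This problem is complete for doubly exponential time. If only self-preservation is commonly believed, it is EXPSPACE-complete. With history-dependent policies and numbers written in binary, both lower bounds hold for two agents who take turns and observe everything. Once simultaneous moves are allowed, the doubly exponential bound covers strict, weak and very weak dominance, in any order of elimination. With private observations, it holds even for a constant error in both rationality and value.

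## Introduction

A partially observable stochastic game describes agents who act in a common uncertain environment, each with its own observations and rewards. When there is no conflict of interest, the cost of planning over a finite horizon is well understood, and it is governed by information. The problem is P-complete if the state is visible and PSPACE-complete if it is hidden (Papadimitriou and Tsitsiklis 1987). It is NEXP-complete if several agents observe it separately (Bernstein et al. 2002).

When interests conflict, one must first decide what to assume about the opponent. (Goldsmith and Mundhenk 2008) assume nothing, and obtain NEXP$^{\text{NP}}$-completeness for competing teams. (Allen 2015) objects that such an opponent may sabotage itself, and admits only those responses that leave it a positive expectation. His question also lies in NEXP$^{\text{NP}}$.

Allen's objection can be applied repeatedly. An opponent who does not know our policy must act on a conjecture about it. If we may assume that the opponent looks after itself, it may assume the same of us, which excludes more of its policies, and so on. When looking after oneself means maximizing expected reward, the limit is *rationalizability* (Bernheim 1984; Pearce 1984). This is the standard account of what follows from common belief in rationality.

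We determine the cost of competing against such an opponent. The problem is complete for 2EXP, so it requires time $2^{2^{n^{\Omega(1)}}}$ with no unproved assumption. Moreover, its complexity is not governed by information. The lower bound holds for explicitly given, turn-based games in which every state and action is public. In those games, backward induction finds an equilibrium, and also the best guarantee against an arbitrary opponent, in polynomial time.

Two further theorems show that the bound is robust. With simultaneous moves it does not depend on the notion of dominance, and with private observations it does not depend on exact arithmetic.

## Basic Definitions

We define the games first, and then the problem from which we reduce.

### Partially Observable Stochastic Games

**Definition 1.** A two-agent *POSG* $\mathcal G$ has finite sets of states, actions and observations, and a start state. It has explicit tables of transition probabilities, observation probabilities and rewards for each agent. All entries are rationals in binary, and play lasts $|\mathcal G|$ steps. The game is *public* if both agents observe every state and joint action. It has *perfect information* if it is public and at most one agent has a choice in each state.

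A *policy* maps an agent's observation histories, including the empty one, to actions. We write $\Pi_i$ for the policies of agent $i$, $-i$ for the other agent, and $EV_i(\pi_1,\pi_2)$ for expected total reward. A *belief* on $Y\subseteq\Pi_{-i}$ is a probability distribution on $Y$. A *best response* to a belief maximizes expected reward over $\Pi_i$.

We let the available actions vary with the state. An unavailable action is executed, and observed, as a default one. We identify policies that differ only in this way, or only at histories that cannot occur when they are followed.

### Ring Machines

A *ring machine* has a state set $Q$, an alphabet $\{0,1\}^m$, and a circular tape of length $N=2^n$, with $n\ge1$ given in unary. It has a list of instructions $(q,a,e,s,q',b)$. Such an instruction applies in state $q$ on letter $a$, where the bit $e$ indicates whether the head is at position $N-1$. It writes $b$, enters $q'$, and advances the head by one position modulo $N$. The bit $s$ is its *side*.

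A *move* is a configuration, called its *source*, together with an applicable instruction. The resulting configuration is its *target*. Move $\lambda'$ *follows* $\lambda$ if the source of $\lambda'$ is the target of $\lambda$.

**Definition 2.** Let $L_0$ be the set of all configurations. Let $L_{k+1}$ contain those that have, for each side $s$, a move of side $s$ with target in $L_k$. The machine is *immortal* if $L_\infty=\bigcap_kL_k$ is nonempty, and *mortal* otherwise. It is *plain* if every instruction occurs with both sides.

As in the immortality problem of (Hooper 1966), no initial configuration is specified.

**Claim 1.** Immortality is 2EXP-hard, and it is EXPSPACE-hard for plain machines. Given $K$ in binary, it is EXPSPACE-hard to distinguish immortal machines from those with $L_K=\emptyset$.

*Proof.* Alternating exponential space equals 2EXP, and alternating exponential time equals EXPSPACE (Chandra, Kozen, and Stockmeyer 1981). For the three assertions, take respectively an alternating exponential-space, a deterministic exponential-space, and an alternating exponential-time Turing machine. Assume one tape, binary branching, and halting on all branches.

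The ring holds the simulated tape and a $\beta$-bit counter, where $2^\beta$ exceeds the running time. We take $\beta=N$ in the first two cases, and $\beta$ polynomial in the third. A *sweep* takes the head once around the ring from position 0. The control has two modes and changes mode only between sweeps.

A *reset* sweep overwrites the ring with the initial tape and a zero counter. It ends in a fixed configuration $C_0$, in run mode.

A *run* sweep increments the counter and simulates one step. It begins by choosing a branch. In a universal state, side $s$ chooses branch $s$. All other instructions occur with both sides. The sweep guesses which position the simulated head will enter, and gets stuck if the guess is wrong. At the end of the sweep, overflow or rejection leaves no move, and acceptance starts a reset.

Every path of $K_0=(2^\beta+2)N$ moves, from any configuration, contains a complete reset sweep. If the Turing machine accepts, then $C_0\in L_\infty$. If it rejects, sides can be chosen from $C_0$ so that no reset occurs, and hence $C_0\notin L_{K_0}$. A configuration in $L_{2K_0}$ would have a path of $K_0$ moves inside $L_{K_0}$, and that path would visit $C_0$. So $L_{2K_0}=\emptyset$. □

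An immortal machine has a nonempty *recurrent set* $\Lambda$ of moves: each member follows some member, and is followed by a member of each side. To obtain one, choose a move of each side into $L_\infty$ from each configuration of $L_\infty$. Then keep the moves of a bottom strongly connected component.

## Known Results and Proof Techniques

### Cooperative and Competitive POSGs

(Bernstein et al. 2002) address exponentially many locations with polynomially many states by revealing a location one bit at a time. We use the same device. Their reduction then tests consistency by giving separate agents separate secret locations, as does that of (Goldsmith and Mundhenk 2008). This test is unavailable in a public game.

In (Allen 2015), the opponent's expectation is computed against the first team's actual policy. Our version of self-preservation computes it against a conjecture, which allows the condition to be iterated. We use Allen's idea but none of his theorems.

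### Iterated Elimination

With two players, a policy is a best response to some belief exactly when no mixture strictly dominates it (Pearce 1984). Rationalizability is therefore the same as iterated strict dominance.

For explicit payoff matrices, iterated strict dominance takes polynomial time (Gilboa, Kalai, and Zemel 1993; Conitzer and Sandholm 2005). (Pauly 2016) proves P-completeness for dominance by pure strategies, using monotone circuits. He proves NL-completeness for games with two payoff values, using cycles in a graph. Our reductions share this view of survival as a fixed point.

For structured games, (Conitzer and Sandholm 2005) show that dominance by pure strategies can need exponentially many rounds in Bayesian games. (Hansen, Bernstein, and Zilberstein 2004) base exact dynamic programming for POSGs on eliminating very weakly dominated policies. (Brenguier, Raskin, and Sassolas 2014) study iterated weak dominance for $\omega$-regular objectives on graphs. (Ganzfried 2025) removes certain dominated actions from game trees in polynomial time.

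The matrix lower bounds do not simply scale up, since a game of perfect information induces a very special matrix. Our reduction depends on three features.

**Communication through unplayed branches.** A policy of agent 1 will be worthwhile only if agent 2 makes a sacrifice at each of its choices. A rational agent 2 plans sacrifices only where it does not expect to be. It must therefore expect a policy that differs from the first one everywhere.

**Two inequalities give an equation.** Agent 1 will take part only if a sum $d$ is nonnegative, and agent 2 only if it is nonpositive. The equation $d=0$ says that a policy describes a legal move.

**Threats give alternation.** Agent 1 must believe that each of several tempting deviations might be punished. Each punishment needs its own justification, and this forces both sides of a branching to survive.

## New Results

Let $\mathrm{SP}_i^0=\mathrm{RAT}_i^0=\Pi_i$, and define

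$$\mathrm{SP}_i^{k+1}=\{\pi\in\Pi_i:\pi\text{ has positive value against some belief on }\mathrm{SP}_{-i}^k\},$$

$$\mathrm{RAT}_i^{k+1}=\{\pi\in\Pi_i:\pi\text{ is a best response to some belief on }\mathrm{RAT}_{-i}^k\}.$$

Both sequences decrease, and the superscript $\infty$ denotes their limits. The members of $\mathrm{RAT}^\infty_i$ are *rationalizable*. Suppose every member of sets $X_1,X_2$ is a best response to a belief on the other set. Then $X_i\subseteq\mathrm{RAT}_i^\infty$ by induction. The analogous statement holds for SP.

The ***rational competitive question*** at depth $k$ asks whether

$$\exists\pi_1\ \forall\pi_2\in\mathrm{RAT}_2^k:\quad EV_1(\pi_1,\pi_2)>0.\tag{1}$$

The ***iterated self-preserving question*** has $\mathrm{SP}_2^k$ in place of $\mathrm{RAT}_2^k$. At depth 0, both are the one-against-one form of what Allen calls all-out competition.

**Theorem 1.** For two-agent POSGs, the two questions have the following complexity. All three completeness results hold already for games of perfect information.

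| | $k$ in unary | $k$ in binary | $k=\infty$ |
|---|---|---|---|
| Self-preserving | in NEXP$^{\text{NP}}$ | in NEXP$^{\text{NP}}$ | EXPSPACE-complete |
| Rational | in NEXP$^{\text{NP}}$ | EXPSPACE-complete | 2EXP-complete |

The proof uses an agent's freedom to behave badly at histories to which it assigns probability zero. Stronger notions of dominance restrict that freedom, and the next theorem covers them.

An *elimination* deletes policies in steps. For each deleted policy, some mixture of retained policies must do at least as well against every opposing policy present before the step. The elimination is *complete* if, in the game that remains, no policy is strictly dominated by a mixture. This includes exhaustive strict, weak and very weak dominance by mixtures, in any order.

**Theorem 2.** For public games in which the agents make at most two simultaneous moves and no other decisions, it is 2EXP-hard to distinguish these cases:

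- Every complete elimination leaves one policy per agent, and that pair has $EV_1>0$.
- After every complete elimination, no policy of agent 1 has positive value against all remaining policies of agent 2.

Finally, define *$\varepsilon$-rationalizable* policies by admitting, in every round, responses within $\varepsilon$ of the best.

**Theorem 3.** There is a constant $\varepsilon>0$ for which it is 2EXP-hard to distinguish the following cases, in two-agent POSGs with private observations and total rewards in $[-1,1]$:

- Some policy of agent 1 has value at least $1/3$ against every $\varepsilon$-rationalizable policy of agent 2.
- Some rationalizable policy of agent 2 holds every policy of agent 1 to at most $-1/3$.

### Upper Bounds

**Lemma 1.** The upper bounds of Theorem 1 hold.

*Proof.* A policy has exponential length. Each value $EV_i(\pi_1,\pi_2)$ has polynomially many bits and is computable in exponential time. So we can write out both payoff matrices in doubly exponential time. There are at most doubly exponentially many rounds, and each needs one linear program per policy. This gives the 2EXP bound.

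For bounded depth, associate with an opposing policy the 0/1 vector of the action-observation sequences consistent with it. Values are linear in this vector, whose dimension $D$ is exponential. By Carathéodory's theorem, beliefs supported on $D+1$ policies suffice. For a fixed support, the beliefs to which $\pi$ is a best response form a polytope whose vertices have exponential bit length. Given such a belief, backward induction over the agent's own histories checks optimality in exponential time.

Membership in $\mathrm{RAT}_i^k$ is thus certified by a tree of policies and beliefs, with depth $k$ and branching $D+1$. For binary $k$, depth-first enumeration of these trees takes exponential space. For unary $k$, the whole tree has exponential size. We guess $\pi_1$ and ask an NP oracle, on an exponentially padded query, whether some certified $\pi_2$ has $EV_1(\pi_1,\pi_2)\le0$.

For self-preservation, beliefs on a single policy suffice. Draw an edge from each policy to every opposing policy against which it has positive value. Then $\pi\in\mathrm{SP}_i^k$ exactly when a walk of length $k$ starts at $\pi$. For binary $k$, the walk is a certificate of exponential size. For $k=\infty$, length $|\Pi_1|+|\Pi_2|$ suffices, and the walk can be guessed step by step in exponential space. Savitch's theorem and enumeration of $\pi_1,\pi_2$ finish the proof. □

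### Lower Bounds and Completeness

We first encode moves in a form that a public game can test. For a position $j$ with bits $j_1,\dots,j_n$, put

$$\omega_j=\prod_{r=1}^n(1+4^{-r})^{j_r},\qquad Z=\sum_j\omega_j=\prod_{r=1}^n(2+4^{-r}).$$

These weights lie in $[1,2)$ and have a common denominator of polynomial length. They are distinct, since $\ln(1+4^{-r})>4^{-r}/2>\sum_{r'>r}\ln(1+4^{-r'})$.

A *layout* has a *tape cell* $(l,j)$ of weight $\omega_j$ for each track $l\le m$ and position $j$. It also has polynomially many *single cells* of weight 1. Write $\omega_c$ for the weight of cell $c$. The cells of a track share a *type*, and each single cell has its own type. Every type has an alphabet of constant size.

Some binary single cells are *flags*, and all other cells are *data cells*. A *word* $x$ assigns a symbol $x_c$ to each cell. Two words are *opposed* if they differ in every data cell. A *form* is a function

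$$d(x)=\sum_c\omega_c\,d_c(x_c),$$

where the rational table $d_c$ depends only on the type of $c$.

**Claim 2.** Given a ring machine and a fixed list of functions $\varphi_f:\mathbb Z_6\times\{0,1\}\to\{0,1\}$, we can compute in polynomial time a layout with one flag $f$ per function, and an integer-valued form $d$. Changing any flag from 0 to 1 raises $d$ by at least 1. Call $x$ *valid* if $d(x)=0$. Then:

(a) A valid word has a *phase* $t\in\mathbb Z_6$ and describes a move, of some side $s$. Flag $f$ holds $\varphi_f(t,s)$. One data cell holds $t\bmod3$, and another, the *side cell*, determines $s$.

(b) If valid words $x,x'$ are opposed, their phases satisfy $t'=t\pm1$. If $t'=t+1$, the move of $x'$ follows that of $x$.

(c) Each move $\lambda$ and phase $t$ have a valid word $x(\lambda,t)$ describing them, such that $x(\lambda,t)$ and $x(\lambda',t+1)$ are opposed whenever $\lambda'$ follows $\lambda$.

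*Proof.* The *digest* of a configuration with state $q$, head position $h$ and tape $w$ is $(q,h,\chi_1,\dots,\chi_m)$, where $\chi_l=\sum_j\omega_jw_{l,j}$. It is a string of polynomially many bits. For a move from this configuration by instruction $(q,a,e,s,q',b)$, the word $x(\lambda,t)$ is as follows.

- Two cells hold $t\bmod2$ and $t\bmod3$.
- Tape cells have alphabet $\{0,1,*\}$. Cell $(l,h)$ holds $*$. For $j\ne h$, cell $(l,j)$ holds $w_{l,j}\oplus(t\bmod2)$.
- Three registers of single cells, indexed modulo 3, have the same alphabet. Register $t$ holds the source digest. Register $t+1$ holds the bitwise complement of the target digest. Register $t+2$ holds only $*$.
- Work cells hold the instruction, the auxiliary bits introduced below, and the numbers
$$u_l=\sum_j\omega_j[x_{l,j}=*],\qquad v_l=\sum_j\omega_j[x_{l,j}=1].\tag{2}$$
Each work cell holds one bit of content and a second bit, which $d$ ignores. In $x(\lambda,t)$ the second bit is $t\bmod2$.
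- Flag $f$ holds $\varphi_f(t,s)$.

Going through this list shows that the words in (c) are opposed.

A circuit of polynomial size reads the single data cells and checks the following:

- The registers have the shape required in phase $t$, for some strings $(q,h,\chi)$ and $(q',h+1\bmod N,\chi')$.
- The stored instruction $(q,a,e,s,q',b)$ belongs to the machine, and $e=[h=N-1]$.
- For every track, $u_l=\omega_h$ and $\chi'_l=\chi_l+(b_l-a_l)\omega_h$.
- For every track, $\chi_l-a_l\omega_h$ equals $v_l$ if $t$ is even, and $Z-\omega_h-v_l$ if $t$ is odd.

The circuit also computes each $\varphi_f(t,s)$.

Now express everything by linear equations. A NAND gate with inputs $g_1,g_2$ and output $g_3$ becomes $g_1+g_2+2g_3-g_4=2$, where $g_3$ and the slack bit $g_4$ are held in work cells. Add an equation saying that the circuit accepts, and add the equations (2) with denominators cleared. For each flag add $x_f-g=0$, where $g$ is the gate computing $\varphi_f$. Flags occur nowhere else.

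This gives polynomially many equations $E_r(x)=0$, where each $E_r$ is an integer-valued form. Let $H$ be an integer bound on all $|E_r|$, of polynomial length. As in the knapsack reduction of (Karp 1972), put $d=\sum_r(2H+1)^rE_r$. Then $d(x)=0$ exactly when all the equations hold, and flags have the stated effect on $d$.

For (a), the weights are distinct and lie in $[1,2)$. So $u_l=\omega_h$ forces track $l$ to have exactly one star, at $h$. Read the tape from the other cells, undoing the parity, and put $a$ at position $h$. The circuit's checks say that the instruction applies to this configuration and that both digests are correct.

For (b), the phases differ modulo 2 and modulo 3, so $t'=t\pm1$. Suppose $t'=t+1$. Register $t+1$ is binary in both words and differs in every bit. Hence the target of $x$ and the source of $x'$ have the same digest. Their tapes agree outside positions $h$ and $h+1$, because there both the stored bits and the parities differ. On each track, equality of the digests now gives $\omega_h\delta+\omega_{h+1}\delta'=0$, where $\delta,\delta'\in\{-1,0,1\}$ are the differences at those two positions. The two weights are positive and distinct, so $\delta=\delta'=0$. □

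Fix an integer $B\ge1$ of polynomial length with $B\ge\sum_c\omega_c\max_a|d_c(a)|$, and put $M=12B$.

To *draw a cell*, a game picks one of the $\Theta$ types uniformly. For a track it then tosses $n$ coins, where coin $r$ shows 1 with probability $(1+4^{-r})/(2+4^{-r})$. The state records only the type, the step and the latest toss. The public history, however, identifies the cell.

Rewards described as *cell rewards* are multiplied by $\Theta Z$ on tracks and by $\Theta$ in single cells. A cell reward $r$ in cell $c$ therefore contributes exactly $\omega_cr$ to the expected value. The three games that use this device have polynomial size, and enter an absorbing state without reward within $n+O(1)$ steps.

**Lemma 2.** In games of perfect information, the rational competitive question is 2EXP-hard for $k=\infty$ and EXPSPACE-hard for binary $k$.

*Proof.* Apply Claim 2 with six flags $f_{r,\sigma}$, for $r\in\mathbb Z_3$ and $\sigma\in\{0,1\}$. Flag $f_{r,\sigma}$ is 0 exactly when $t\equiv r-1$, or when $t\equiv r$ and $s=\sigma$, with congruences modulo 3. The game has the following stages. Reward pairs list agent 1 first.

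**Entry of agent 1.** Agent 1 chooses *in* or *out*. After *out*, agent 2 chooses *give*, with rewards $(M,1)$, or *refuse*, with rewards $(0,0)$, and play ends.

**Entry of agent 2.** After *in*, agent 2 may choose *out*, which ends play with rewards $(-M,0)$. If it chooses *in*, each agent receives $1/2$ and a cell $c$ is drawn.

**Choice.** Agent 1 names a symbol $a$, with cell rewards $(d_c(a),-d_c(a))$.

**Response.** Agent 2 selects further cell rewards. In a data cell it may *take*, for $(-M,0)$, or *yield*, for $(0,-1)$. In a flag with $a=1$ it may *allow*, for $(0,0)$, or *punish*, for $(-M,-1)$. In a flag with $a=0$ nothing happens.

The policies of agent 1 are *out* and the words. Call a policy of agent 2 *committed* if it both refuses and plays *in*.

*Suppose the machine is immortal.* Take a recurrent set $\Lambda$, and let $X_1$ contain all words $x(\lambda,t)$ with $\lambda\in\Lambda$. A word $x\in X_1$ of phase $t$ and side $s$ has exactly three zero flags: $f_{t+1,0}$, $f_{t+1,1}$ and $f_{t,s}$. For each of them, some word of $X_1$ opposed to $x$ also has that flag at zero. For the first two, use the followers of sides 0 and 1, in phase $t+1$. For the third, use a predecessor, in phase $t-1$.

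For each zero flag $f$ of $x$, let $y_{x,f}$ be the committed policy that yields exactly at the data symbols of $x$ and punishes exactly at $f$. Against the opposed word just found, it never yields or punishes. It earns $1/2$, the most that agent 2 can earn against a valid word, so it is a best response.

Now consider the uniform belief on the three policies $y_{x,f}$. The word $x$ earns $1/2$, and *out* earns 0. Changing a data symbol gains at most $2B$ and loses at least $M$. Raising a flag gains at most $2B$ and loses $M/3=4B$. Lowering a flag loses at least 1. The value is a sum over cells, so $x$ is a best response. Hence $X_1\subseteq\mathrm{RAT}_1^\infty$.

The committed policy that always takes and allows is a best response to any word of $X_1$, so it is rationalizable. Against it, *out* earns 0 and every word earns at most $1/2+B-M<0$. Thus (1) fails at every depth.

*Suppose instead that $L_K=\emptyset$.* We proceed in three steps.

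First, every word $x\in\mathrm{RAT}_1^1$ has $d(x)\ge0$. Since *out* never earns less than 0, the word must earn at least 0 against some policy. This requires $1/2+d(x)\ge0$, and $d$ is integer-valued.

Second, let $k\ge1$ and let $y\in\mathrm{RAT}_2^{k+1}$ be committed. We claim that there is a valid word $x'\in\mathrm{RAT}_1^k$ against which $y$ never yields or punishes. The belief justifying $y$ gives *out* probability zero, or else giving would be better than refusing. Agent 2 could secure 0 by leaving, so $EV_2(x',y)\ge0$ for some word $x'$ in the support. This gives $d(x')\le0$, and $x'$ is valid by the first step. Yielding or punishing in even one cell would then make $EV_2(x',y)\le-1/2$.

Third, let $k\ge1$, and let a valid word $x$ be a best response to a belief $\mu$ on $\mathrm{RAT}_2^{k+1}$. Call $y$ *good* if it is committed and yields at every data symbol of $x$. The difference $EV_1(x,y)-EV_1(\mathit{out},y)$ is at most $1/2$ for good $y$, and at most $1/2-M$ otherwise. Hence

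$$\mu(\text{not good})\le\frac1{2M}.$$

Let $t$ be the phase of $x$. Fix a side $\sigma$, and consider raising the zero flag $f=f_{t+1,\sigma}$. This gains at least 1 against a good policy that allows at $f$, and loses at most $M$ against any policy. If no good policy in the support punished at $f$, the expected gain would be at least $1-\frac1{2M}-\frac12>0$.

So some good $y\in\mathrm{RAT}_2^{k+1}$ punishes at $f$. The word $x'$ given by the second step is opposed to $x$ and has $x'_f=0$. Its phase is $t\pm1$, and $f$ equals 1 in phase $t-1$. Thus $x'$ has phase $t+1$ and side $\sigma$. By Claim 2(b), we have shown:

> $(*)$ For $k\ge1$, each valid $x\in\mathrm{RAT}_1^{k+2}$ and each side $\sigma$, some valid $x'\in\mathrm{RAT}_1^k$ describes a move of side $\sigma$ that follows the move of $x$.

By induction on $k$, the move of any valid word in $\mathrm{RAT}_1^{2k+1}$ has its target in $L_k$. So $\mathrm{RAT}_1^{2K+1}$ contains no valid word. By the second step, $\mathrm{RAT}_2^{2K+2}$ contains no committed policy.

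Against any policy that is not committed, *out* is strictly better than every word, since $1/2+B<M$. Hence $\mathrm{RAT}_1^{2K+3}=\{\mathit{out}\}$, and every policy in $\mathrm{RAT}_2^{2K+4}$ gives. So *out* satisfies (1) at depths $2K+4$ and $\infty$. The lemma follows from Claim 1, as both classes are closed under complement. □

**Lemma 3.** In games of perfect information, the iterated self-preserving question is EXPSPACE-hard for $k=\infty$.

*Proof.* Take a plain machine. Use three flags $f_0,f_1,f_2$, where $f_r=1$ exactly when $t\equiv r$ or $t\equiv r-1$ modulo 3. Let $\tau(x)\in\{0,1,2\}$ be the symbol of $x$ in the cell for $t\bmod3$. There are no entry stages.

**Choice.** A cell is drawn and agent 1 names a symbol. The cell rewards are chosen so that a word $x$ contributes

$$\left(\tfrac12+\tau(x)+3d(x),\ \ \tfrac12+\tau(x)-3d(x)\right).$$

**Response.** In a data cell, or a flag set to 1, agent 2 may *take*, for cell rewards $(-M,0)$, or *yield*, for $(0,-M)$. In a flag $f_r$ set to 1 it may also *share*. Sharing costs agent 1 the amount $(r-1)\bmod3$, and costs agent 2 the amount $r$.

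Suppose the machine is immortal. Let $x=x(\lambda,t)$ and $x'=x(\lambda',t+1)$, where $\lambda'$ follows $\lambda$ in $\Lambda$. The only flag set in both words is $f_{t+1}$. Let $y$ share there, yield wherever else it must respond to $x$, and take in all remaining cases. Sharing costs the agents $\tau(x)$ and $\tau(x')$, so $EV_1(x,y)=EV_2(x',y)=1/2$.

All these policies therefore survive. So does the policy that always takes, since it has positive value against every valid word. Against that policy every word has negative value, and the answer is no.

Conversely, suppose $\mathrm{SP}_2^\infty\ne\emptyset$. Then the graph of Lemma 1 has an infinite walk $y_0,x_1,y_1,x_2,\dots$. Positive value for agent 1 forces $d\ge0$ and excludes taking. Positive value for agent 2 forces $d\le0$ and excludes yielding. So the words on the walk are valid, and successive words $x,x'$ are opposed.

If their phases were $t$ and $t-1$, both would set $f_t$, and the policy between them would have to share there. This costs agent 1 the amount $\tau(x')$, and agent 2 the amount $\tau(x)$. Positivity would give $\tau(x')\le\tau(x)\le\tau(x')$, although these numbers differ. So phases always advance, and the words describe an infinite path of moves. A plain machine with such a path is immortal.

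A mortal machine thus gives $\mathrm{SP}_2^\infty=\emptyset$, and the answer is yes. □

One might prefer to answer no when $\mathrm{SP}_2^\infty$ is empty. Hardness then follows by giving agent 1 an initial option that ends play with rewards $(1,-1)$. This leaves $\mathrm{SP}_2^\infty$ unchanged, and makes the answer yes exactly for immortal machines.

### Other Notions of Dominance

*Proof of Theorem 2.* Apply Claim 2 with no flags.

**Entry.** The agents simultaneously choose *in* or *out*. An agent who stays out earns 1 if the other does too, and 0 otherwise. An agent who enters alone earns $-M$. If both enter, each earns $1/2$ and a cell $c$ is drawn.

**Choice.** Simultaneously, agent 1 names a symbol $b$ and agent 2 names a pair $(a,a')$ of distinct symbols. In the cell for $t\bmod3$, we require $a'\equiv a+1$. In the side cell, agent 1 may instead name one of two *bets* $\beta_0,\beta_1$, for which we put $d_c=0$.

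**Reward.** Agent 1's cell reward is $d_c(a)$ plus a score. The score is 0 if $b=a$, it is 1 if $b=\beta_s$ and $a'$ indicates side $s$, and it is $-M$ otherwise. Agent 2's cell reward is $-d_c(b)$ plus a score. This score is 0 if $b=a'$, it is $1-M$ if $b=a$, and it is $-M$ otherwise.

An entering policy of agent 2 is a pair $(z,z')$ of opposed words.

Suppose the machine is immortal. Consider the words $x(\lambda,t)$ with $\lambda\in\Lambda$, and the pairs $(x,x')$ of such words in which $x'$ has the next phase and a following move. A word $x$ is the *unique* best response to the uniform belief on two pairs $(x,x')$, one with $x'$ of each side. A pair $(x,x')$ is the unique best response to the belief $(1-\eta)x'+\eta x$, for small $\eta>0$. Finally, *out* is the unique best response to *out*.

A unique best response cannot be deleted while the support of its belief remains. So no elimination deletes any of these policies. Agent 1's policy *out* earns 0 against a surviving pair, and all its other policies earn $-M$ against *out*. This is the second case of the theorem.

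Suppose $L_K=\emptyset$. An entering best response must earn at least 0 against some policy in the support of its belief. For a word $x$ without a bet, this forces that policy to have the form $(x,z')$, with $d(x)\ge0$. For a pair $(z,z')$, it forces that policy to be $z'$, with $d(z')\le0$. So for $k\ge1$, every pair $(z,z')\in\mathrm{RAT}_2^{k+1}$ has $z'$ valid and in $\mathrm{RAT}_1^k$.

Let a valid word $x$ be a best response to $\mu$. It earns $1/2$ against pairs $(x,z')$, and at most $1/2+B-M$ against all other policies. The others therefore have probability at most $1/(2(M-B))=6/(11M)$. If all pairs $(x,z')$ in the support had $z'$ of the same side $s$, then switching to $\beta_s$ would gain at least $1-\frac6{11M}-\frac6{11}>0$. Hence both sides occur, and $(*)$ holds in this game too. As in Lemma 2, $\mathrm{RAT}_1^{2K+1}$ has no valid word, so only *out* is rationalizable for either agent.

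It remains to consider the sets left by a complete elimination. Each step preserves the optimal value against every belief on the retained opposing policies. By Pearce's lemma, each final policy is optimal within its final set for some such belief. It is therefore optimal in $\Pi_i$. So all final policies are rationalizable, and only *out* remains. This is the first case. □

### Constant Error

We use probabilistically checkable proofs of proximity, in the following form (Mie 2009, building on Ben-Sasson et al. 2005).

> Let $\mathcal L$ be an NP set of pairs of strings $(u,v)$, and let $\gamma>0$ be constant. There are a constant $\kappa\ge2$ and a randomized verifier that, given $u$ and $|v|$, runs in time polynomial in $|u|+\log|v|$. It outputs $\kappa$ positions in $v$ and in a proof string, and a predicate on the bits found there. If $(u,v)\in\mathcal L$, some proof is always accepted. If $v$ is at relative distance more than $\gamma$ from every $v'$ with $(u,v')\in\mathcal L$, every proof is rejected with probability at least $1/2$.

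The game simulates this verifier by the two-prover method of (Fortnow, Rompel, and Sipser 1994). It checks the verifier's computation in small space by fingerprints, an idea from (Lipton 1990).

*Proof of Theorem 3.* Encode configurations by a binary code $E$ with polynomial-time encoding and relative distance greater than $3\delta$, for a constant $\delta>0$ (Justesen 1972). Pad so that its length is a power of two, adjusting $\delta$.

Let $u$ consist of the ring machine and a side $s$. Let $(u,v)\in\mathcal L$ when $v=E(C)E(C')$ for a move of side $s$ from $C$ to $C'$. Take the verifier for $\gamma=\delta/2$. A *table* assigns bits to addresses of a fixed polynomial length. It has three regions, for the source, the target and the proof.

**Entry.** Each agent privately chooses $\mathit{out}$, $\mathit{bet}_0$, $\mathit{bet}_1$, $\mathit{in}_0$ or $\mathit{in}_1$. Staying out earns 0. The action $\mathit{bet}_s$ earns 1 against $\mathit{in}_s$ and $-1$ against anything else. Entering alone earns $-1$. If both enter, hidden fair coins select a *judged* agent and one of the two tests below. At the end, the judged agent loses 2 if the test rejects.

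**Lookup.** An agent under lookup observes a fixed signal and then, at fixed times, the bits of an address. It observes nothing else. Its action at a fixed final time is read as a bit. The procedure is the same in both tests and for both roles, so each entering policy defines a single table.

**Link test.** The system generates a uniformly random codeword position, bit by bit. It looks up that position in the judged agent's target region and in the other agent's source region. It rejects if the bits differ.

**Proof test.** The judged agent observes the other agent's side $s$ and a random string for the verifier. With no further observations, it must recite the verifier's computation tableau, row by row, and then state $\kappa$ answer bits. We use a one-tape machine whose last row holds the $l$-th bits of all $\kappa$ addresses in its $l$-th square, followed by a square holding the predicate. The system secretly picks one of the $\kappa$ addresses. It passes that address to the other agent, as a lookup, while the last row is recited. It rejects if the stated bits violate the predicate or contradict the lookup.

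The proof test also checks the tableau. Fix a prime $p$ of polynomial size that exceeds both twice the row length and the alphabet size. The system picks a secret $\alpha\in\mathbb F_p$, and the fingerprint of a row $g$ is $\sum_lg_l\alpha^l$. The correct first fingerprint is accumulated while the random string is generated. While hearing a row, the system computes its fingerprint and, using a window of three symbols, that of its successor. It rejects if any row lacks the expected fingerprint.

The state holds the time and a constant number of field elements and symbols. So the game has polynomial size.

The recitation does not depend on $\alpha$, so its first wrong row is detected with probability at least $1/2$. Suppose the recitation is correct and the verifier rejects the other agent's table on the given random string. Then the stated bits either violate the predicate or misreport that table somewhere. In all cases, the proof test rejects with at least $1/\kappa$ times the verifier's rejection probability.

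An entering policy $x$ has value $-\rho(x,y)$ against $y$. Here $\rho(x,y)$ is the rejection probability when $x$ is judged, and $\rho(x,y)=1$ if $y$ does not enter.

Suppose the machine is immortal. For each $\lambda\in\Lambda$, fix followers $\lambda_0,\lambda_1\in\Lambda$ of the two sides, and a correct table. Let $x_\lambda$ enter with the side of $\lambda$ and answer lookups from that table. When judged in the proof test with side $s$, it recites correctly and answers from the table of $\lambda_s$. Against the uniform belief on $x_{\lambda_0},x_{\lambda_1}$ it earns 0, and no policy earns more. So every $x_\lambda$ is rationalizable, for either agent.

Now put $\varepsilon_0=\min\{\delta/6,1/(13\kappa)\}$. Let an entering policy $x$ be within $\varepsilon_0$ of the best response to $\mu$. Comparison with *out* gives $\mathbb E_\mu\,\rho(x,y)\le\varepsilon_0$. Comparison with the bets gives $\mu(\mathit{in}_s)\le(1+\varepsilon_0)/2$ for both $s$. So each side has probability at least $(1-3\varepsilon_0)/2\ge1/3$.

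For each $s$, some $y$ of side $s$ in the support therefore has $\rho(x,y)\le3\varepsilon_0$. Each test then rejects with probability at most $6\varepsilon_0$, and the verifier rejects the table of $y$ with probability below $1/2$. So the source and target regions of $y$ are within $\delta$ of $E(C)$ and $E(C')$, for some move of side $s$ from $C$ to $C'$. If the target region of $x$ is within $\delta$ of a codeword, the link test puts that codeword within $3\delta$ of $E(C)$. It must then equal $E(C)$.

It follows by induction that if an entering policy survives $k$ rounds, and its target region is within $\delta$ of $E(C)$, then $C\in L_k$. Moreover, any entering policy that survives $k+1$ rounds has such a policy in its support. So for a mortal machine, no entering policy is $\varepsilon_0$-rationalizable.

Finally, subtract 3 from agent 1's reward if agent 2 enters, and add 3 otherwise. This changes no comparison between agent 1's policies. Divide all rewards by 5, and set $\varepsilon=\varepsilon_0/5$. If the machine is mortal, *out* earns $3/5$ against every $\varepsilon$-rationalizable policy. If it is immortal, any $x_\lambda$ holds agent 1 to at most $-2/5$. □

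## Conclusions and Future Work

Assuming that an opponent is rational reduces the set of policies that must be guarded against, but it can greatly increase the cost of planning. In finite-horizon games of perfect information, the problem goes from polynomial time to 2EXP-complete, and hiding information makes it no harder. Up to polynomial-time reductions, it is as hard as any problem solvable in the time needed to write out the full normal form. The cause is the depth of mutual reasoning, since polynomially many rounds keep even the general problem within NEXP$^{\text{NP}}$.

We have given only upper bounds for the three NEXP$^{\text{NP}}$ entries of Theorem 1, and have not addressed Allen's conjecture on all-out competition. The main question we leave is approximation in public games. Theorems 1 and 2 use exponentially fine differences in value, and Theorem 3 avoids them by using private observations. It is thus possible that shared observations, which do not help with the exact problem, help a great deal when a constant error is acceptable.
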